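# A Second-Moment Proof of the Privacy and Convergence Guarantees of Sparsified Secure Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SparseSecAgg protocol of Ergün, Sami and Güler lowers the cost of secure aggregation by letting pairs of users choose at random which model parameters to send. Its main guarantee is a trade-off between privacy and communication: with $N$ users, compression ratio $\alpha$, dropout rate $\theta$ and adversarial fraction $\gamma$, asymptotically at least $(1-e^{-\alpha})(1-\theta)(1-\gamma)N$ honest users contribute to any given parameter. We derive this guarantee from one covariance and Chebyshev's inequality. The argument holds at every network size and for every fixed set of adversaries. The same covariance leads to a short, self-contained proof of the protocol's convergence theorem, with a smaller constant.

**Index Terms.** Federated learning, secure aggregation, gradient sparsification, second moment method.

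## I. Introduction

In federated learning, a server trains a model by repeatedly combining updates that users compute on their own data [2]. Secure aggregation hides these updates behind pairwise random masks, which cancel in the sum [3]. Cancellation requires both users of a pair to send the same locations, so users cannot sparsify their updates independently.

Ergün, Sami and Güler [1] resolve this with SparseSecAgg, in which each pair of users selects a common random set of locations. Their privacy theorem [1, Theorem 2] counts the honest users aggregated at a location. Their convergence theorem [1, Theorem 4] bounds the training loss.

The proof of the privacy theorem splits into three cases according to the number of participants, sums over the possible participant sets, compares sampling with and without replacement, and balances three tolerances. It also applies Hoeffding's inequality to participation indicators that are not independent. The proof of the convergence theorem expands the aggregation error term by term and takes its main recursion from [9]. This raises the question, *"How much of this machinery do the two guarantees need?"*

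The only fact needed about the dependence between users is that two of them share a single selection bit at each location. Their participation indicators therefore have a small, nonnegative covariance. Smallness gives privacy, and nonnegativity gives the variance bound for convergence. This note contributes the following.

1. We prove the privacy theorem in a few lines, with an explicit failure probability and without assuming that the adversaries are placed at random.
2. We prove the convergence theorem from its assumptions alone. The heterogeneity term disappears from the bound, and the drift term shrinks by a factor of eight.
3. We delimit the privacy theorem. What the proof in [1] addresses, and what we prove, is a count of honest contributors up to a factor $1-o(1)$. We determine when this factor can be dropped, and show that the count does not imply the secrecy of individual entries.

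## II. Related Work

For SparseSecAgg itself, we know of no proofs of the two theorems other than those in [1]. Sparse random graphs of pairwise masks also appear in [4], [5], where privacy rests on connectivity. In SparseSecAgg, the users who select a location are the non-isolated vertices of an Erdős–Rényi graph. The second-moment calculation for isolated vertices is classical [6], and Lemma 1 is that calculation with dropouts added. The read-$k$ tail bound of [7] offers another route, through entropy inequalities that we do not need.

For convergence, the averaged sequence, the drift estimate and the final induction come from Stich [8] and Li et al. [9]. Lemma 2 combines smoothness and strong convexity at three points, as in [10] and [11, Lemma 5], and applies the result at the next iterate, as in [12, Section 6.1]. Qu et al. [13] already removed the heterogeneity term for ordinary federated averaging. We claim none of these devices as new. Our contribution is the reduction of both guarantees of [1] to them.

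Sections III–V fix the model, Section VI states the results, and the Appendix proves them. We write $[N]=\{1,\dots,N\}$, use bold letters for vectors, and let $\mathbf x(\ell)$ denote entry $\ell$ of $\mathbf x$.

## III. Background

### A. Federated Learning

A network of $N\ge2$ users minimizes $F=\sum_i\beta_iF_i$ over $\mathbb R^d$, where $\beta_i\ge0$ and $\sum_i\beta_i=1$. Training starts from a fixed model $\mathbf w^{(0)}$ and runs for $J$ steps, grouped into rounds of $E$ steps.

At step $t$, user $i$ holds a local model $\mathbf w_i^{(t)}$ and draws a stochastic gradient $\mathbf g_i^{(t)}$. Given the past, these gradients are independent across users and have means $\nabla F_i(\mathbf w_i^{(t)})$. In a round that starts at step $t_0$ from the global model $\mathbf w^{(t_0)}$, user $i$ computes
$$\mathbf w_i^{(t)}=\mathbf w^{(t_0)}-\sum_{k=t_0}^{t-1}\eta_k\mathbf g_i^{(k)}\quad(t_0\le t<t_0+E),\qquad \mathbf y_i=\sum_{k=t_0}^{t_0+E-1}\eta_k\mathbf g_i^{(k)},$$
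where $\eta_k$ is the learning rate. The update $\mathbf y_i$ is then submitted for aggregation.

### B. Secure Aggregation

In [3], each user encodes its update in a finite field and adds a private mask and signed pairwise masks. The seeds of the masks are secret shared so that $N/2$ or fewer shares reveal nothing about them [14]. The server reconstructs the private masks of the surviving users and the pairwise masks of the dropped users, and removes them. All other masks cancel in the sum.

## IV. Problem Formulation

**Threat model.** A set of $A\le\gamma N$ users, where $0<\gamma\le1/2$, follows the protocol but colludes with the server. This set is fixed before the masks and dropouts are drawn. A set chosen independently at random, as in [1], is covered by averaging. We write $\mathcal H$ for the set of the $N-A$ honest users. In every round, each user drops out independently with probability $\theta\in[0,1/2)$.

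**Key performance metrics.** Privacy is measured by the number $X$ of honest users whose updates enter the aggregate at a given location. These are the terms that remain after the adversaries subtract their own. Communication is measured by the fraction of locations that a user sends.

## V. The SparseSecAgg Framework

### A. Location Selection

For $\alpha\in(0,1]$, put
$$r=\frac{\alpha}{N-1},\qquad s=1-r,\qquad p=1-s^{N-1},\qquad p'=(1-\theta)p .$$
In every round and at every location $\ell$, each pair $\{i,j\}$ shares an independent bit $\mathbf b_{ij}(\ell)$ that equals $1$ with probability $r$. Let $M_i(\ell)$ indicate that at least one of the $N-1$ bits of user $i$ equals $1$, and let $D_i$ indicate that user $i$ survives. Then
$$Z_i(\ell)=D_iM_i(\ell)$$
indicates that user $i$ contributes at $\ell$, and $X=\sum_{i\in\mathcal H}Z_i(\ell)$.

### B. Quantization and Aggregation

Let $Q_c(z)$ round $z$ at random to a neighboring multiple of $1/c$, with mean $z$. Its variance is at most $1/(4c^2)$, since it takes values in an interval of length $1/c$.

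When $Z_i(\ell)=1$, user $i$ sends $Q_c(\beta_i\mathbf y_i(\ell)/p')$, hidden by its private mask and by one pairwise mask for each $j$ with $\mathbf b_{ij}(\ell)=1$. After unmasking, the server sets
$$\mathbf w^{(t_0+E)}(\ell)=\mathbf w^{(t_0)}(\ell)-\sum_{i=1}^N Z_i(\ell)\,Q_c\!\left(\frac{\beta_i\mathbf y_i(\ell)}{p'}\right).\tag{1}$$
As in the analysis of [1], we take unmasking to succeed without overflow in the field. The bits, dropouts and rounding coins are mutually independent, and independent of the gradients and of earlier rounds.

## VI. Theoretical Analysis

### A. Key Performance Metrics

**Theorem 1 (Privacy; [1, Theorem 2]).** *Let $T=(1-e^{-\alpha})(1-\theta)(1-\gamma)N$ and $m=p'(N-A)$. At every location and for every $\epsilon\in(0,1)$,*
$$P[X\le(1-\epsilon)T]\;\le\;P[|X-m|\ge\epsilon m]\;\le\;\frac{2}{\epsilon^2T}.\tag{2}$$
*If $A<\gamma N$, then also*
$$P[X\le T]\le\frac{2N}{p'(\gamma N-A)^2}.\tag{3}$$
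*The ratio of $T$ to $\alpha(1-\theta)(1-\gamma)N$ lies in $[1-\alpha/2,\,1]$, and so tends to $1$ as $\alpha\to0$.*

*Proof.* See Appendix A. ∎

The argument in [1] aims to show that $P[X\le m-\epsilon N]\to0$ for each fixed $\epsilon>0$. This follows from (2), which gives $X\ge(1-o(1))T$ with probability tending to $1$, even when $\alpha$ shrinks with $N$ as long as $\alpha N\to\infty$. For fixed $\alpha$, (3) removes the factor $1-o(1)$ whenever $(\gamma N-A)/\sqrt N\to\infty$. On the communication side, a user selects an expected fraction $p\le(N-1)r=\alpha$ of the locations, so a larger $T$ is paid for with larger uploads.

**Remark 1.** The limit statement needs no exponential tail bound, but one is available. Each bit or dropout affects at most two of the $Z_i(\ell)$, so [7, Theorem 1.1] gives $P[X\le m-u]\le e^{-u^2/(N-A)}$ for $u>0$.

The wording of [1] also admits two stronger readings: that $X\ge T$ with probability tending to $1$ for every $A<\gamma N$, and that the adversaries learn nothing beyond the sum. Both are false. The next result shows this, and is not used in the proofs of the theorems.

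**Proposition 1 (Limits of the guarantee).** *Fix $\alpha$, $\gamma$ and $\theta>0$, and suppose that $0\le\gamma N-A=O(\sqrt N)$ as $N\to\infty$.*

*(a) The probability that $X<T$ stays bounded away from zero.*

*(b) For a given honest user and location, the server and the adversaries recover that user's quantized entry with probability at least $(1-\theta)(1-e^{-\alpha\gamma})e^{-\alpha(1-\gamma)}-o(1)$.*

*Proof.* See Appendix C. ∎

### B. Convergence Analysis

We keep the four assumptions of [1], for all $i\in[N]$ and $0\le t<J$.

**Assumptions 1 and 2 (Smoothness and strong convexity).** *There are $L\ge\mu>0$ such that, for all $\mathbf v$ and $\mathbf w$,*
$$\tfrac\mu2\|\mathbf v-\mathbf w\|^2\le F_i(\mathbf v)-F_i(\mathbf w)-\langle\nabla F_i(\mathbf w),\mathbf v-\mathbf w\rangle\le\tfrac L2\|\mathbf v-\mathbf w\|^2 .\tag{4}$$

**Assumption 3 (Variance).** $\mathbb E\|\mathbf g_i^{(t)}-\nabla F_i(\mathbf w_i^{(t)})\|^2\le\sigma_i^2$.

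**Assumption 4 (Second moment).** $\mathbb E\|\mathbf g_i^{(t)}\|^2\le G^2$.

Let $\mathbf w^*$ minimize $F$, and let $F^*=F(\mathbf w^*)$.

**Theorem 2 (Convergence Guarantee; [1, Theorem 4]).** *Let $\nu=\max\{8L/\mu,E\}$ and $\eta_t=2/(\mu(\nu+t))$, and let $J$ be a positive multiple of $E$. Under Assumptions 1–4,*
$$\mathbb E F(\mathbf w^{(J)})-F^*\le\frac{2L/\mu}{\nu+J}\left(\frac{B_0+C_{J-1}}{\mu}+2L\|\mathbf w^{(0)}-\mathbf w^*\|^2\right),\tag{5}$$
*where*
$$B_0=\sum_i\beta_i^2\sigma_i^2+(E-1)^2G^2,\qquad C_t=\frac{Ndp'}{4c^2\eta_t^2}+4E^2G^2\rho,$$
$$\rho=\sum_i\beta_i^2\Big(\frac1{p'}-1\Big)+\sum_i\sum_{j\ne i}\beta_i\beta_j\Big(\frac{\tilde p}{p'^2}-1\Big),\qquad \tilde p=(1-\theta)^2\big(1-2s^{N-1}+s^{2N-3}\big).$$

*Proof.* See Appendix B. ∎

**Remark 2.** The bound in [1] has $B=\sum_i\beta_i^2\sigma_i^2+6L\Gamma+8(E-1)^2G^2$ in place of $B_0$, where $\Gamma=F^*-\sum_i\beta_i\min F_i\ge0$. Since $B_0\le B$, that bound follows from (5).

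The constant $C$ of [1] is our $C_t$, with the index $t$ left unspecified. The proof there uses it at every aggregation step, and $t=J-1$ is the least index that covers them all. Growth with $J$ is to be expected: the global models stay in the lattice $\mathbf w^{(0)}+c^{-1}\mathbb Z^d$, which need not contain $\mathbf w^*$.

## VII. Conclusion

Both guarantees of SparseSecAgg depend on the joint behavior of users only through one covariance. The privacy theorem then follows from Chebyshev's inequality, and the convergence theorem from a one-step descent estimate. The privacy theorem counts contributors, and protecting individual entries would require additional masking.

## References

[1] I. Ergün, H. U. Sami, and B. Güler, "Sparsified secure aggregation for privacy-preserving federated learning," arXiv:2112.12872, 2021.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

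[3] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," *ACM CCS*, 2017.

[4] J. H. Bell, K. A. Bonawitz, A. Gascón, T. Lepoint, and M. Raykova, "Secure single-server aggregation with (poly)logarithmic overhead," *ACM CCS*, 2020.

[5] B. Choi, J. Sohn, D.-J. Han, and J. Moon, "Communication-computation efficient secure aggregation for federated learning," arXiv:2012.05433, 2020.

[6] A. Frieze and M. Karoński, *Introduction to Random Graphs*. Cambridge University Press, 2016.

[7] D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan, "A tail bound for read-$k$ families of functions," *Random Structures & Algorithms*, 2015; arXiv:1205.1478.

[8] S. U. Stich, "Local SGD converges fast and communicates little," *ICLR*, 2019.

[9] X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang, "On the convergence of FedAvg on non-IID data," *ICLR*, 2020.

[10] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods with inexact oracle: the strongly convex case," CORE Discussion Paper 2013/16.

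[11] S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," *ICML*, 2020.

[12] J. Wang et al., "A field guide to federated optimization," arXiv:2107.06917, 2021.

[13] Z. Qu, K. Lin, Z. Li, J. Zhou, and Z. Zhou, "A unified linear speedup analysis of federated averaging and Nesterov FedAvg," *J. Artificial Intelligence Research*, vol. 78, pp. 1143–1200, 2023.

[14] A. Shamir, "How to share a secret," *Communications of the ACM*, vol. 22, no. 11, 1979.

## Appendix

### A. Proof of Theorem 1

Fix a location and omit it from the notation. Each $Z_i$ is a Bernoulli variable with mean $p'$.

**Lemma 1 (Covariance).** *For $i\ne j$,*
$$0\le\operatorname{Cov}(Z_i,Z_j)=(1-\theta)^2\,r\,s^{2N-3}\le\frac{p'}{N-1}.$$

*Proof.* Users $i$ and $j$ hold $2N-3$ distinct bits between them, so
$$\operatorname{Cov}(M_i,M_j)=\operatorname{Cov}(1-M_i,1-M_j)=s^{2N-3}-s^{2N-2}=rs^{2N-3}.$$
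The independent dropouts multiply this by $(1-\theta)^2$. For the upper bound, $(N-1)rs^{N-2}$ is the probability that exactly one bit of user $i$ equals $1$, and is therefore at most $p$. ∎

The sum $X$ has mean $m$, and $m\ge T$ because $s^{N-1}\le e^{-\alpha}$ and $A\le\gamma N$. Each of its $N-A$ terms has variance at most $p'$. By Lemma 1, the covariances of a term with all the others add up to at most $p'$. Hence
$$\operatorname{Var}X\le2m.\tag{6}$$
Chebyshev's inequality now gives
$$P[X\le(1-\epsilon)T]\le P[|X-m|\ge\epsilon m]\le\frac{2}{\epsilon^2m}\le\frac2{\epsilon^2T},$$
which is (2). It also gives (3), since $m-T\ge p'(\gamma N-A)$ and $m\le p'N$. The last assertion follows from $\alpha-\alpha^2/2\le1-e^{-\alpha}\le\alpha$. ∎

### B. Proof of Theorem 2

**Lemma 2 (Descent).** *For any points $\mathbf w_1,\dots,\mathbf w_N$ and $0<\eta\le1/L$, let*
$$\mathbf w=\sum_i\beta_i\mathbf w_i,\qquad V=\sum_i\beta_i\|\mathbf w_i-\mathbf w\|^2,\qquad \mathbf x=\mathbf w-\eta\sum_i\beta_i\nabla F_i(\mathbf w_i).$$
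*Then $\|\mathbf x-\mathbf w^*\|^2\le(1-\eta\mu)\|\mathbf w-\mathbf w^*\|^2+\eta LV$.*

*Proof.* Apply (4) at the base point $\mathbf w_i$, using the upper bound for $\mathbf x$ and the lower bound for $\mathbf w^*$:
$$F_i(\mathbf x)-F_i(\mathbf w^*)\le\langle\nabla F_i(\mathbf w_i),\mathbf x-\mathbf w^*\rangle+\tfrac L2\|\mathbf x-\mathbf w_i\|^2-\tfrac\mu2\|\mathbf w^*-\mathbf w_i\|^2 .$$
Sum with weights $2\eta\beta_i$. The left side becomes $2\eta(F(\mathbf x)-F^*)\ge0$. Since
$$\sum_i\beta_i\|\mathbf z-\mathbf w_i\|^2=\|\mathbf z-\mathbf w\|^2+V\quad\text{for every }\mathbf z,\tag{7}$$
we obtain
$$0\le2\langle\mathbf w-\mathbf x,\mathbf x-\mathbf w^*\rangle+\eta L\|\mathbf x-\mathbf w\|^2-\eta\mu\|\mathbf w-\mathbf w^*\|^2+\eta LV .$$
The first term equals $\|\mathbf w-\mathbf w^*\|^2-\|\mathbf x-\mathbf w^*\|^2-\|\mathbf x-\mathbf w\|^2$, and $\eta L\le1$. The claim follows. ∎

Define $\mathbf w^{(t)}=\sum_i\beta_i\mathbf w_i^{(t)}$, which agrees with the global model when $E$ divides $t$. Put $\Delta_t=\mathbb E\|\mathbf w^{(t)}-\mathbf w^*\|^2$. Fix $t<J$, and let $t_0$ be the first step of its round.

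**Local drift.** For $t_0\le k\le t$ we have $\eta_k\le2\eta_t$, because $t-k<E\le\nu$. By Assumption 4 and the Cauchy–Schwarz inequality, a sum of $n$ of the vectors $\eta_k\mathbf g_i^{(k)}$ has second moment at most $4\eta_t^2n^2G^2$. Let $V_t$ be the quantity $V$ for the points $\mathbf w_i^{(t)}$. Using (7) with $\mathbf z=\mathbf w^{(t_0)}$, and $\eta_tL\le1/4$, we get
$$\eta_tL\,\mathbb EV_t\le\tfrac14\sum_i\beta_i\,\mathbb E\|\mathbf w_i^{(t)}-\mathbf w^{(t_0)}\|^2\le\eta_t^2(E-1)^2G^2.\tag{8}$$

**Aggregation error.** Define $\mathbf e$ by
$$\mathbf w^{(t+1)}=\mathbf w^{(t)}-\eta_t\sum_i\beta_i\mathbf g_i^{(t)}-\mathbf e .$$
Then $\mathbf e=0$ unless $t$ is the last step of a round. In that case, (1) gives
$$\mathbf e(\ell)=\sum_iZ_i(\ell)Q_c(a_i)-p'\sum_ia_i,\qquad a_i=\beta_i\mathbf y_i(\ell)/p' .$$
Given the past and the gradients of step $t$, this has mean zero. By the law of total variance, conditioning further on the $Z_i(\ell)$, its variance is at most
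$$\frac{Np'}{4c^2}+\sum_{i,j}a_ia_j\operatorname{Cov}(Z_i,Z_j).$$
The covariances do not depend on $\ell$, and they are nonnegative by Lemma 1. Also, $\mathbb E\langle\mathbf y_i,\mathbf y_j\rangle\le4\eta_t^2E^2G^2$ by the second-moment bound above with $n=E$. Summing over $\ell$ and taking expectations,
$$\mathbb E\|\mathbf e\|^2\le\frac{Ndp'}{4c^2}+4\eta_t^2E^2G^2\sum_{i,j}\frac{\beta_i\beta_j\operatorname{Cov}(Z_i,Z_j)}{p'^2}=\eta_t^2C_t.\tag{9}$$
The double sum equals $\rho$ because $\operatorname{Var}Z_i=p'-p'^2$ and, by Lemma 1, $\operatorname{Cov}(Z_i,Z_j)=\tilde p-p'^2$ for $i\ne j$.

**Recursion.** Let $\mathbf x$ be the point of Lemma 2 for the models $\mathbf w_i^{(t)}$ and $\eta=\eta_t$. Then
$$\mathbf w^{(t+1)}-\mathbf w^*=(\mathbf x-\mathbf w^*)-\eta_t\sum_i\beta_i\big(\mathbf g_i^{(t)}-\nabla F_i(\mathbf w_i^{(t)})\big)-\mathbf e .$$
The first term is determined by the past. Each of the $N$ gradient errors, and finally $\mathbf e$, has mean zero given the terms before it, so the second moments add. Put $K=B_0+C_{J-1}$ and note that $C_t\le C_{J-1}$. Lemma 2, Assumption 3, (8) and (9) give
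$$\Delta_{t+1}\le(1-\eta_t\mu)\Delta_t+\eta_t^2K .$$

Let $U=\max\{\nu\Delta_0,\,4K/\mu^2\}$. Then $\Delta_t\le U/(\nu+t)$ for all $t\le J$. Indeed, this holds at $t=0$, and with $n=\nu+t\ge8$ the inductive step is
$$\Delta_{t+1}\le\Big(1-\frac2n\Big)\frac Un+\frac U{n^2}=\frac{(n-1)U}{n^2}\le\frac U{n+1}.$$

We next check that
$$U\le\frac{4K}{\mu^2}+\frac{8L}{\mu}\Delta_0.\tag{10}$$
This is immediate if $\nu=8L/\mu$. Otherwise $\nu=E>8$. Strong convexity and Assumption 4 at $t=0$ give $\mu^2\Delta_0\le\|\nabla F(\mathbf w^{(0)})\|^2\le G^2$. Hence $\nu\Delta_0\le EG^2/\mu^2\le K/\mu^2$, as $E\le(E-1)^2$, and (10) holds again.

Finally, smoothness and $\nabla F(\mathbf w^*)=0$ give
$$\mathbb EF(\mathbf w^{(J)})-F^*\le\frac L2\Delta_J\le\frac{LU}{2(\nu+J)}.$$
Substituting (10) yields (5). ∎

### C. Proof of Proposition 1

(a) Let $Y=\sum_{i\in\mathcal H}M_i$. Applying (6) with $\theta=0$ gives $\operatorname{Var}Y\le2N$, so $|Y-p(N-A)|\le2\sqrt N$ with probability at least $1/2$. Since $p=1-e^{-\alpha}+O(1/N)$, on this event we have $(1-\theta)Y=T+O(\sqrt N)$.

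Given the selection bits, $X$ is binomial with $Y$ trials and success probability $1-\theta$. On the event above, its standard deviation is of order $\sqrt N$, and its mean is within a bounded number of standard deviations of $T$. By the de Moivre–Laplace theorem, the conditional probability that $X<T$ is bounded away from zero.

(b) Consider the event that the honest user $i$ survives and that the set $\{j:\mathbf b_{ij}(\ell)=1\}$ is nonempty and consists of adversaries. Its probability is
$$(1-\theta)(1-s^A)s^{N-1-A}\longrightarrow(1-\theta)(1-e^{-\alpha\gamma})e^{-\alpha(1-\gamma)} .$$
On this event, the adversaries know every pairwise mask in the message of user $i$ at location $\ell$. The server reconstructs the private mask as part of the protocol. Subtracting these masks reveals the quantized entry. ∎
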